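# Short Proofs of the Subgradient Formulas for Bilevel Hyperparameter Learning with Weighted ℓ₁ Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Pérez-Aros, Vilches and Villacís studied bilevel learning of feature-wise regularization weights. They proved that the lower-level solution map is locally Lipschitz. For the weighted $\ell_1$ penalty, they showed that every admissible choice of biactive coordinates yields, through one linear system, an element of a residual-enlarged subdifferential. We give short proofs of both results under weaker hypotheses. The first follows from one inequality used twice. The second follows from the definition of the coderivative, because a small change of the weights makes the Forward–Backward residual smooth with any admissible support. A change of variables then gives the complete adjoint system and shows that the residual-enlarged subdifferential equals the limiting subdifferential, including at biactive points.

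**Keywords:** Bilevel Optimization, Variational Analysis, Coderivatives, Weighted Lasso

**MSC Classification:** 49J53, 49J52, 90C31, 62J07

## 1 Introduction

A regularized model estimates a vector $y$ by minimizing a fidelity term $F(y)$ plus a penalty $G_x(y)$, whose strength is set by a hyperparameter $x$. Choosing $x$ to minimize a validation loss $L$ leads to the bilevel problem

$$
\min_x\ \Phi(x):=L(x,S(x)),\qquad S(x):=\operatorname*{arg\,min}_y\,\{F(y)+G_x(y)\}. \tag{1}
$$

First-order methods for (1) need derivative information on $S$. For a sparsity-inducing penalty, $S$ has kinks where a coordinate is *biactive*, that is, equal to zero but about to enter the support.

Pérez-Aros, Vilches and Villacís [1] treat these points through the Forward–Backward (FB) residual of the lower-level problem. The one statement they label a theorem is the single-valuedness and local Lipschitz continuity of $S$ [1, Theorem 2]. Their analysis culminates in a computable subgradient formula [1, Corollary 13], derived from an adjoint system [1, Lemma 12]. We prove all three statements, as Theorems 2, 3 and 5, without using any result of [1].

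### 1.1 On earlier proofs and related techniques

The derivation of the subgradient formula in [1] computes the tangent, Fréchet normal and limiting normal cones to the graph of soft-thresholding. This takes two appendices and distinguishes five index classes. It then uses coderivative sum and chain rules, a qualification condition, and a theorem on implicit multifunctions. Our proof of the formula uses none of these steps: it differentiates one smooth map and takes one limit. For the Lipschitz theorem, we remove the preliminary compactness argument by which [1] proves continuity of $S$.

Bertrand et al. [2] differentiate the proximal fixed-point equation under a nondegeneracy condition that excludes biactive coordinates. For the Lasso with a single weight, Bolte et al. [3, Proposition 5] allow such coordinates and obtain a conservative Jacobian. The elements of a conservative Jacobian need not produce subgradients. Suonperä and Valkonen [4, Lemma 3.6 and Corollary 3.8] give adjoint inclusions for general set-valued constraints. As in [1], equality is obtained there under a regularity hypothesis. For the FB residual this hypothesis fails at every biactive point (Remark 2), but we show that equality still holds.

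The devices used below are classical.

- Comparing minimizers through quadratic growth is standard [5, Section 4.4], and is also the last step of the proof of [1, Theorem 2].
- Reaching a generalized derivative from nearby smooth points is the idea of the Bouligand subdifferential. Christof, De los Reyes and Meyer [6] apply it to an $\ell_1$ variational inequality parametrized by its right-hand side.
- Exact formulas under a full-rank dependence on the parameter are the theme of ample parameterization [7]; see also [8, Section 4.4].
- The planar cone in Lemma 4 is, up to a linear change of variables, the familiar one from complementarity problems [9]. A related computation for the $\ell_1$ norm with a fixed weight appears in [10].

Our contribution is to observe that, with one weight per coordinate, these devices can replace the calculus of [1] and sharpen its conclusion. The paper is arranged as follows.

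- Section 2 fixes notation and recalls the elementary facts we need.
- Section 3 proves the Lipschitz theorem. Subsection 3.1 introduces the FB residual. Subsection 3.2 proves the subgradient formula and, independently, the adjoint system and its exactness.
- Section 4 indicates a limit of the method.

## 2 Background from Convex and Variational Analysis

All spaces are Euclidean. We write $JP$ for the Jacobian of a map $P$, and $t_+:=\max\{t,0\}$. General references are [8, 11].

### 2.1 Convex functions

A finite convex function on $\mathbb R^n$ has a subgradient at every point and is Lipschitz on bounded sets. Suppose that $f-\mu\|\cdot\|^2$ is finite and convex for some $\mu>0$. Then $f$ is continuous and coercive, so it has a minimizer $\hat y$. Moreover,

$$
f(y)\ge f(\hat y)+\mu\|y-\hat y\|^2\qquad\text{for all }y, \tag{2}
$$

so the minimizer is unique. To obtain (2), rearrange

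$$
f(\hat y)\le f((1-t)\hat y+ty)\le(1-t)f(\hat y)+tf(y)-\mu t(1-t)\|y-\hat y\|^2,
$$

divide by $t$, and let $t\downarrow0$.

### 2.2 Normals and coderivatives

A vector $a$ is a *Fréchet normal* to a set $C$ at $c\in C$, written $a\in\widehat N(c;C)$, if

$$
\langle a,c'-c\rangle\le o(\|c'-c\|)\qquad\text{as }c'\to c,\ c'\in C. \tag{3}
$$

This agrees with the definition by polarity used in [1]; see [11, Proposition 6.5]. The *limiting normal cone* $N(\bar c;C)$ consists of all limits of vectors $a_k\in\widehat N(c_k;C)$ with $c_k\to\bar c$ in $C$. The *coderivative* of a continuous map $P$ and the *limiting subdifferential* of a real function $f$ are

$$
\begin{aligned}
D^*P(\omega)(\zeta)&:=\{a\mid(a,-\zeta)\in N((\omega,P(\omega));\operatorname{gph}P)\},\\
\partial f(\omega)&:=\{a\mid(a,-1)\in N((\omega,f(\omega));\operatorname{epi}f)\}.
\end{aligned}
$$

If $P$ is differentiable at $\omega$, its first-order expansion and (3) give

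$$
(JP(\omega)^\top\zeta,-\zeta)\in\widehat N((\omega,P(\omega));\operatorname{gph}P)\qquad\text{for all }\zeta. \tag{4}
$$

Theorems 2 and 3 need nothing further. For Theorem 5 we use the following textbook rules [11, Proposition 6.41 and Exercise 6.7], whose proofs we include.

**Lemma 1**

*(i) The limiting normal cone to a product of closed sets is the product of their limiting normal cones.*

*(ii) Let $\Theta:\mathbb R^m\to\mathbb R^k$ be $C^1$ with $J\Theta(\bar\omega)$ surjective, and let $C$ be a closed set containing $\Theta(\bar\omega)$. If $\Omega$ coincides with $\Theta^{-1}(C)$ near $\bar\omega$, then*

$$
N(\bar\omega;\Omega)=J\Theta(\bar\omega)^\top N(\Theta(\bar\omega);C).
$$

*Proof* (i) Inequality (3) holds on a product exactly when it holds on each factor. Now take limits.

(ii) If $m=k$, then $\Theta$ is a local diffeomorphism. Inserting the first-order expansions of $\Theta$ and $\Theta^{-1}$ in (3) gives the formula for Fréchet normals at all points of $\Omega$ near $\bar\omega$. It passes to limits because $J\Theta$ and its inverse are continuous. If $m>k$, append $m-k$ linear components to $\Theta$ to make its Jacobian invertible, replace $C$ by $C\times\mathbb R^{m-k}$, and use (i). □

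## 3 Sensitivity of the sparse bilevel problem

We consider (1) with $x\in\mathbb R^p$ and $y\in\mathbb R^n$, under the following hypotheses.

**Assumption 1** $F$ is of class $C^2$.

**Assumption 2** $F-\mu\|\cdot\|^2$ is finite and convex for some $\mu>0$.

**Assumption 3** $G_x(y)=\langle\Psi(x),g(y)\rangle$. Here $g=(g_1,\dots,g_p)$ has finite convex components, and $\Psi(x)_i=\psi(x_i)$ for a $C^1$ function $\psi:\mathbb R\to\mathbb R_+$ with $\psi'>0$.

Each is implied by the assumption with the same number in [1]. We do not require $\nabla F$ to be globally Lipschitz. Note that $\psi>0$, since $\psi$ is nonnegative and strictly increasing.

**Theorem 2** *Let Assumptions 2 and 3 hold. Then $S$ is single-valued and is Lipschitz on every bounded subset of $\mathbb R^p$.*

*Proof* For $\lambda\in\mathbb R^p_+$, let $y_\lambda$ be the unique minimizer of $F+\langle\lambda,g\rangle$, so that $S(x)=y_{\Psi(x)}$. Adding the inequalities (2) for two weights $\lambda,\nu\in\mathbb R^p_+$, each evaluated at the other minimizer, gives

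$$
2\mu\|y_\lambda-y_\nu\|^2\le\langle\lambda-\nu,\ g(y_\nu)-g(y_\lambda)\rangle. \tag{5}
$$

Let $A$ be a matrix whose $i$th row is a subgradient of $g_i$ at $y_0$. Then $g(y_0)-g(y_\lambda)\le A(y_0-y_\lambda)$ componentwise. Since $\lambda\ge0$, inequality (5) with $\nu=0$ yields $2\mu\|y_\lambda-y_0\|\le\|A^\top\lambda\|$.

Thus, for weights in a bounded set, the minimizers lie in a ball, on which $g$ has some Lipschitz constant $\kappa$. For such weights, (5) gives $2\mu\|y_\lambda-y_\nu\|\le\kappa\|\lambda-\nu\|$. The claim follows because $\Psi$ is Lipschitz on bounded sets. □

### 3.1 The Forward–Backward residual

From now on Assumptions 1–3 hold with $n=p$ and $g_i(y)=|y_i|$, and $\gamma>0$ is arbitrary. For $u\in\mathbb R^p_+$, the proximal map of $y\mapsto\sum_iu_i|y_i|$ is the soft-thresholding operator

$$
\mathcal T(u,v)_i=(v_i-u_i)_+-(-v_i-u_i)_+. \tag{6}
$$

The FB residual is the continuous map

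$$
R^\gamma(x,y):=\gamma^{-1}\big[\,y-\mathcal T\big(\gamma\Psi(x),\,y-\gamma\nabla F(y)\big)\big].
$$

By the optimality condition for the proximal map, $R^\gamma(x,y)=0$ is equivalent to $-\nabla F(y)\in\partial G_x(y)$, and hence to $y=S(x)$.

Fix $\bar x$, let $\bar y:=S(\bar x)$, and suppose that $L$ is strictly differentiable at $(\bar x,\bar y)$. We write $\nabla_xL$ and $\nabla_yL$ for its partial gradients there.

**Definition 1** ([1, Definition 1]) The *residual-enlarged coderivative* and *subdifferential* are

$$
\begin{aligned}
D^*_{R^\gamma}S(\bar x)(z)&:=\{x^*\mid(x^*,-z)\in D^*R^\gamma(\bar x,\bar y)(\zeta)\text{ for some }\zeta\in\mathbb R^p\},\\
\partial^\gamma_R\Phi(\bar x)&:=\nabla_xL+D^*_{R^\gamma}S(\bar x)(\nabla_yL).
\end{aligned}
$$

### 3.2 Subgradients for the weighted ℓ₁ penalty

Set

$$
\bar u:=\gamma\Psi(\bar x),\qquad\bar v:=\bar y-\gamma\nabla F(\bar y),\qquad Q:=\nabla^2F(\bar y).
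$$

Every $\bar u_i$ is positive, and $Q$ is positive definite by Assumption 2. Choose signs $s_i\in\{-1,1\}$ with $s_i\bar v_i=|\bar v_i|$, and put

$$
\bar t_i:=|\bar v_i|-\bar u_i.
$$

The index $i$ is *biactive* if $\bar t_i=0$. In the notation of [1], the sets $\mathcal I^\pm$, $\mathcal B^\pm$ and $\mathcal A$ correspond to $\bar t_i>0$, $\bar t_i=0$ and $\bar t_i<0$, with $s_i$ giving the superscript.

#### 3.2.1 A direct proof of the subgradient formula

A diagonal matrix $\Delta$ is an *admissible selector* if

$$
\Delta_{ii}=s_i\ \text{ when }\bar t_i>0,\qquad\Delta_{ii}\in\{0,s_i\}\ \text{ when }\bar t_i=0,\qquad\Delta_{ii}=0\ \text{ when }\bar t_i<0.
$$

These are exactly the matrices $D_{\rm supp}$ of [1, Corollary 13].

**Theorem 3** (Computable subgradient) *Let $\Delta$ be any admissible selector and $E:=\Delta^2$. The system*

$$
(I-E+\gamma QE)\,q=-\nabla_yL \tag{7}
$$

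*has a unique solution $q$, and*

$$
h:=\nabla_xL+\gamma J\Psi(\bar x)\Delta q\in\partial^\gamma_R\Phi(\bar x). \tag{8}
$$

*Proof* Let $M:=I-E+\gamma QE$, and note that $E$ is an orthogonal projection. If $Mr=0$, then $0=\langle Er,Mr\rangle=\gamma\langle Er,QEr\rangle$. Hence $Er=0$, and so $r=Mr=0$. Thus (7) has a unique solution.

Now lower the selected weights and raise the others. For $\varepsilon>0$, put $x_i^\varepsilon:=\bar x_i-\varepsilon$ if $\Delta_{ii}\ne0$, and $x_i^\varepsilon:=\bar x_i+\varepsilon$ if $\Delta_{ii}=0$. Since $\psi$ is strictly increasing,

$$
\Delta_{ii}\bar v_i\ge\bar u_i>\gamma\psi(x_i^\varepsilon)\ \text{ if }\Delta_{ii}\ne0,\qquad|\bar v_i|\le\bar u_i<\gamma\psi(x_i^\varepsilon)\ \text{ if }\Delta_{ii}=0.
$$

By (6), it follows that $\mathcal T(u,v)=Ev-\Delta u$ near $(\gamma\Psi(x^\varepsilon),\bar v)$. Therefore, near $(x^\varepsilon,\bar y)$, the residual is the $C^1$ map

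$$
R^\gamma(x,y)=\gamma^{-1}(I-E)y+E\nabla F(y)+\Delta\Psi(x).
$$

Apply (4) with $\zeta=\gamma q$. It shows that

$$
\big(\gamma J\Psi(x^\varepsilon)\Delta q,\ Mq,\ -\gamma q\big)
$$

is a Fréchet normal to $\operatorname{gph}R^\gamma$ at $(x^\varepsilon,\bar y,R^\gamma(x^\varepsilon,\bar y))$. Letting $\varepsilon\downarrow0$ and using $Mq=-\nabla_yL$, we obtain

$$
\big(\gamma J\Psi(\bar x)\Delta q,\,-\nabla_yL\big)\in D^*R^\gamma(\bar x,\bar y)(\gamma q).
$$

By Definition 1, this gives (8). □

**Remark 1** The points $(x^\varepsilon,\bar y)$ need not lie on $\operatorname{gph}S$, because Definition 1 involves only the graph of the residual. This is why no perturbed lower-level problem has to be solved. Since only $x$ moves, the matrix $I-\gamma Q$ need not be invertible, and the step-size restriction of [1] is unnecessary.

#### 3.2.2 The adjoint system and its exactness

To describe all of $D^*_{R^\gamma}S(\bar x)$, we reduce the graphs of $\mathcal T$, $S$ and $R^\gamma$ to copies of the planar corner $K:=\{(t,t_+)\mid t\in\mathbb R\}$.

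**Lemma 4** *A pair $(\xi,\eta)$ belongs to $N((t,t_+);K)$ if and only if*

$$
\begin{cases}
\xi=0&\text{when }t<0,\\
\xi=-\eta&\text{when }t>0,\\
\xi=0,\ \text{ or }\ \xi=-\eta,\ \text{ or }\ 0\le\xi\le-\eta&\text{when }t=0.
\end{cases} \tag{9}
$$

*Proof* The set $K$ consists of the two rays generated by $(-1,0)$ and $(1,1)$. Away from the origin, the Fréchet normals are the vectors orthogonal to the relevant ray. At the origin, (3) reads $-\xi\le0$ and $\xi+\eta\le0$. These three cones are closed, and taking limits at the origin gives their union. □

Let $\Sigma:=\operatorname{diag}(s_1,\dots,s_p)$. Let $\mathcal N$ be the set of $(\xi,\eta)\in\mathbb R^p\times\mathbb R^p$ such that each $(\xi_i,\eta_i)$ satisfies (9) with $t=\bar t_i$.

**Theorem 5** (Exact adjoint system) *For every $q\in\mathbb R^p$,*

$$
D^*\mathcal T(\bar u,\bar v)(-q)=\{(-\xi,\Sigma\xi)\mid(\xi,\Sigma q)\in\mathcal N\}. \tag{10}
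$$

*Moreover, for $x^*,z\in\mathbb R^p$ the following are equivalent:*

*(a) $x^*\in D^*S(\bar x)(z)$;*

*(b) $x^*\in D^*_{R^\gamma}S(\bar x)(z)$;*

*(c) there are $q\in\mathbb R^p$ and $(u^*,v^*)\in D^*\mathcal T(\bar u,\bar v)(-q)$ with*

$$
x^*=\gamma J\Psi(\bar x)u^*,\qquad-z=q+(I-\gamma Q)v^*.
$$

*Proof* Let $\mathcal K:=\{(t,w)\mid(t_i,w_i)\in K\text{ for all }i\}$. By (6),

$$
s_i\mathcal T(u,v)_i=(s_iv_i-u_i)_+-(-s_iv_i-u_i)_+.
$$

The last term vanishes near $(\bar u,\bar v)$, because $-s_i\bar v_i-\bar u_i<0$. Hence, for $(u,v)$ near $(\bar u,\bar v)$,

$$
w=\mathcal T(u,v)\iff(\Sigma v-u,\ \Sigma w)\in\mathcal K. \tag{11}
$$

The linear map in (11) sends $(\bar u,\bar v,\bar y)$ to $(\bar t,\Sigma\bar y)\in\mathcal K$, where the normal cone is $\mathcal N$ by Lemmas 1(i) and 4. This map is surjective, with adjoint $(\xi,\eta)\mapsto(-\xi,\Sigma\xi,\Sigma\eta)$. Lemma 1(ii) therefore gives (10).

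Next define

$$
\Theta(x,y):=\big(\Sigma(y-\gamma\nabla F(y))-\gamma\Psi(x),\ \Sigma y\big),\qquad
B:=J\Theta(\bar x,\bar y)=\begin{pmatrix}-\gamma J\Psi(\bar x)&\Sigma(I-\gamma Q)\\0&\Sigma\end{pmatrix}.
$$

The matrix $B$ is invertible because $\psi'>0$. For $(x,y)$ near $(\bar x,\bar y)$, (11) gives

$$
y=S(x)\iff\Theta(x,y)\in\mathcal K,\qquad r=R^\gamma(x,y)\iff\Theta(x,y)-(0,\gamma\Sigma r)\in\mathcal K.
$$

Lemma 1(ii) applies to both descriptions and yields

$$
\begin{aligned}
N((\bar x,\bar y);\operatorname{gph}S)&=B^\top\mathcal N,\\
N((\bar x,\bar y,0);\operatorname{gph}R^\gamma)&=\{(B^\top(\xi,\eta),\,-\gamma\Sigma\eta)\mid(\xi,\eta)\in\mathcal N\}.
\end{aligned} \tag{12}
$$

Since $\zeta$ is unrestricted in Definition 1, both (a) and (b) say that, for some $(\xi,\eta)\in\mathcal N$,

$$
(x^*,-z)=B^\top(\xi,\eta)=\big(-\gamma J\Psi(\bar x)\xi,\ (I-\gamma Q)\Sigma\xi+\Sigma\eta\big).
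$$

By (10), this is (c) with $q=\Sigma\eta$, $u^*=-\xi$ and $v^*=\Sigma\xi$. □

The equivalence of (b) and (c) is [1, Lemma 12], and (9)–(10) make it explicit. The implication from (b) to (a) goes beyond [1] and has the following consequence.

**Corollary 6** *For every $\gamma>0$ we have $\partial^\gamma_R\Phi(\bar x)=\partial\Phi(\bar x)$. In particular, each vector $h$ in (8) is a limiting subgradient of $\Phi$ at $\bar x$.*

*Proof* We use two standard rules. First, $\partial(f+e)(\bar x)=\partial f(\bar x)+\nabla e(\bar x)$ if $f(\bar x)$ is finite and $e$ is strictly differentiable at $\bar x$ [8, Proposition 1.107]. Second, $\partial\langle z,P\rangle(\bar x)=D^*P(\bar x)(z)$ if $P$ is Lipschitz near $\bar x$ [8, Theorem 1.90].

Take $z:=\nabla_yL$ and $e(x):=\Phi(x)-\langle z,S(x)\rangle$. Strict differentiability of $L$ and Theorem 2 give

$$
e(x)-e(x')=\langle\nabla_xL,x-x'\rangle+o(\|x-x'\|)\qquad\text{as }x,x'\to\bar x.
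$$

The two rules yield $\partial\Phi(\bar x)=\nabla_xL+D^*S(\bar x)(z)$, which equals $\partial_R^\gamma\Phi(\bar x)$ by Theorem 5. □

**Remark 2** In [1] this equality is obtained when $R^\gamma$ is lower-regular, meaning that the Fréchet and limiting normal cones to its graph agree at $(\bar x,\bar y,0)$. This never holds if some index is biactive. Indeed, for $t=0$ the cone (9) contains $(0,1)$ and $(1,-1)$ but not their sum. The second cone in (12) is an injective linear image of $\mathcal N$ and is therefore nonconvex, whereas Fréchet normal cones are convex.

## 4 Conclusions

The Lipschitz theorem and the subgradient formula of [1] follow directly from quadratic growth and from the definition of limiting normals. One change of variables gives the full adjoint system. It also shows that every admissible biactive selection produces a true limiting subgradient of the bilevel objective.

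This last conclusion depends on having one weight per coordinate. For an example with a shared weight, take

$$
F(y)=\tfrac12\|y-(1,1)\|^2,\qquad G_x(y)=e^x\|y\|_1,\qquad L(x,y)=y_1-y_2,\qquad\gamma\in(0,1).
$$

Then $S(x)=(1-e^x)_+(1,1)$, so $\Phi\equiv0$. Near $(x,y)=(0,(\varepsilon,-\varepsilon))$ with small $\varepsilon>0$, the residual equals $(y_1-1+e^x,\ y_2/\gamma)$. Applying (4) with $\zeta=(-1,\gamma)$ and letting $\varepsilon\downarrow0$ gives $-1\in\partial_R^\gamma\Phi(0)$, although $\partial\Phi(0)=\{0\}$. An extension of Corollary 6 to shared weights therefore needs an additional hypothesis.
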